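# The Upper Restricted Isometry Constant of a Complex Gaussian Matrix Is Dominated by That of a Real One of Twice the Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, for all $m,n,k$, the upper restricted isometry constant of order $k$ of an $m\times n$ complex Gaussian matrix is stochastically dominated by the upper constant of order $2k-1$ of a $2m\times(2n-1)$ real Gaussian matrix. There is no error term, and the parameters $2m$ and $2k-1$ are optimal. The domination concerns the upper constant only. Combining it with a separate estimate for the lower constant, we obtain an explicit bound on $P(\delta_k\ge\delta)$ for the two-sided constant, valid in every dimension for $0<\delta\le1$.

**Keywords:** Restricted isometry property, complex Gaussian entries, stochastic domination, Gaussian comparison.

## 1 Introduction

Compressive sensing [1] recovers a $k$-sparse vector $x$ of length $n$ from $m<n$ measurements $y=Ax$. Many recovery guarantees rest on the restricted isometry property (RIP) [2]. Write $A_T$ for the submatrix with columns in $T$, and set

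$$\lambda_k^+(A)=\max_{|T|=k}\lambda_{\max}(A_T^*A_T),\qquad \lambda_k^-(A)=\min_{|T|=k}\lambda_{\min}(A_T^*A_T).$$

The upper and lower isometry constants are $\lambda_k^+-1$ and $1-\lambda_k^-$. The larger of the two is $\delta_k$.

For real Gaussian matrices, the union bound of [2] was sharpened by Blanchard, Cartis and Tanner [3] and by Bah and Tanner [4]. Stojnic [5] improved these bounds through exponential forms of the Slepian and Gordon inequalities [6], which avoid a union over supports. For fixed $k$, Dong, Jiang, Pham and Yao [7] found the sharp threshold.

Many applications use complex matrices. Let $\mathrm{GRM}(m,n,1/m)$ be the class of $m\times n$ matrices whose entries have independent $N(0,1/(2m))$ real and imaginary parts. Using moment bounds from [8] and a union bound, Xu, Wang and Shim [9] state that for this class, with overwhelming probability,

$$\delta_k<\alpha+2\sqrt\alpha+\sqrt{4nH(\gamma)/m},\tag{1}$$

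where $\alpha=k/m$, $\gamma=k/n$ and $H$ is the entropy function. From (1) and simulations they argue that complex matrices outperform real ones. Yang, Zhang and Xie [10] observed empirically that the complex recovery threshold matches the real one for blocks of size two.

A comparison of upper bounds does not order the constants themselves. Moreover, the covariance inequality behind [5, 6] fails over $\mathbb C$. An exact comparison is known for $k=n$, where it follows from the bidiagonal models [11] (see [12, Chapter 6]). That argument needs full unitary invariance, which sparsity destroys.

Our main result is an exact comparison at every sparsity. Let $B_{p,q}$ be a real $p\times q$ matrix with i.i.d. $N(0,1/p)$ entries.

**Theorem 1.** Let $m\ge1$, $1\le k\le n$ and $A\in\mathrm{GRM}(m,n,1/m)$. For every real $u$,

$$P\big(\lambda_k^+(B_{2m,n})>u\big)\le P\big(\lambda_k^+(A)>u\big)\le P\big(\lambda_{2k-1}^+(B_{2m,2n-1})>u\big).\tag{2}$$

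The second inequality is optimal in the following sense. Suppose that $p>2m$, or that $p=2m$ and $j<2k-1$. Then, for any $q\ge j$, we have $P(\lambda_k^+(A)>u)>P(\lambda_j^+(B_{p,q})>u)$ for all large $u$.

Thus every upper tail bound for $\lambda^+$ of real Gaussian matrices transfers to complex ones with no loss. To state an explicit improvement of (1), put

$$\ell=\log\frac{en}{k},\qquad I(\delta)=\delta-\log(1+\delta),\qquad \Lambda(c)=-\sum_{j=1}^n\log\Big(1-\frac{\min(1,k/j)}{1+c}\Big).$$

**Theorem 2.** In the setting of Theorem 1, let $c>0$. For $u>0$ and $0<\rho<1$,

$$P(\lambda_k^+(A)\ge u)\le\exp\Big(\Lambda(c)-m\log(1-\rho)-\frac{mu\rho}{1+c\rho}\Big).\tag{3}$$

For $0<\delta\le1$,

$$P(\delta_k(A)\ge\delta)\le4000\,m\exp\Big(\Lambda(c)-\frac{mI(\delta)}{1+2c}\Big).\tag{4}$$

In particular, for $0<\delta,\varepsilon\le1$, we have $\delta_k(A)<\delta$ with probability at least $1-\varepsilon$ whenever

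$$mI(\delta)\ge k\big(\ell+\log(\ell+1)+1.14\big)+\Big(1+\frac2\ell\Big)\log\frac{4000m}{\varepsilon}.\tag{5}$$

## 2 Proof of Theorem 1

The technique is the Laplace transform argument from Royen's proof of the Gaussian correlation inequality [13]. Royen interpolates an off-diagonal block of a real covariance matrix. We interpolate the imaginary part of a Hermitian one.

We identify $\mathbb C^n$ with $\mathbb R^{2n}$, write $x\cdot x'$ for the real inner product, and write $J$ for multiplication by $i$. Let $d=2m$ and $G=\sqrt d\,A$. Let $\Gamma$ be a real $d\times2n$ matrix with i.i.d. standard normal entries.

**Lemma 1.** Let $\Sigma=R+iK$ be Hermitian and positive semidefinite, with $R,K$ real. For $\tau\in[0,1]$, the matrix $\Sigma_\tau=R+i\tau K$ is positive semidefinite, and each of its principal minors is nonincreasing in $\tau$.

*Proof.* The first claim holds because $R=(\Sigma+\bar\Sigma)/2$ and $\Sigma_\tau=\tau\Sigma+(1-\tau)R$. For the second, it suffices to treat the full determinant. By continuity we may assume that $R$ is positive definite.

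The Hermitian matrix $L=iR^{-1/2}KR^{-1/2}$ satisfies $\bar L=-L$, so its spectrum is symmetric about zero. Since $I+L\succeq0$, its eigenvalues $\mu$ lie in $[-1,1]$. Hence

$$\det\Sigma_\tau=\det R\prod_{\mu>0}(1-\tau^2\mu^2),$$

which is nonincreasing on $[0,1]$. ∎

**Lemma 2.** Let $\zeta^\tau\in\mathbb C^q$ be a centered circular Gaussian vector with covariance $\Sigma_\tau$. For all real $t_1,\dots,t_q$,

$$P\big(|\zeta^1_j|^2\le t_j\ \text{for all }j\big)\ge P\big(|\zeta^0_j|^2\le t_j\ \text{for all }j\big).$$

*Proof.* We may assume that all $t_j\ge0$. Let $X^\tau=(|\zeta_j^\tau|^2)_j$, and let $Y^\tau$ be the sum of two independent copies of $X^\tau$. For $\lambda\in[0,\infty)^q$, the Laplace transforms of $X^\tau$ and $Y^\tau$ at $\lambda$ are $D^{-1}$ and $D^{-2}$, where

$$D=\det\big(I+\operatorname{diag}(\lambda)\Sigma_\tau\big)=1+\sum_{T\ne\emptyset}\det(\Sigma_\tau)_{TT}\prod_{j\in T}\lambda_j .$$

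By Lemma 1, the polynomials $c_T(\tau)=-\partial_\tau\det(\Sigma_\tau)_{TT}$ are nonnegative on $[0,1]$. Differentiating $D^{-1}$ in $\tau$ shows that $f(v)=e^{-\lambda\cdot v}$ satisfies

$$Ef(X^1)-Ef(X^0)=\int_0^1\sum_{T\neq\emptyset}c_T(\tau)\,E\big[(-1)^{|T|}\partial_Tf(Y^\tau)\big]\,d\tau,\tag{6}$$

where $\partial_T=\prod_{j\in T}\partial/\partial v_j$.

By linearity, (6) holds for $f(v)=\prod_j\varphi_j(e^{-v_j})$ with polynomial $\varphi_j$. It extends to all $\varphi_j\in C^1[0,1]$ by approximation in $C^1$, because each variable is differentiated at most once.

If every $\varphi_j$ is nonnegative and nondecreasing, then $(-1)^{|T|}\partial_Tf\ge0$, so (6) is nonnegative. Now let $\varphi_j$ decrease to the indicator of $[e^{-t_j},1]$. ∎

**Proposition 1.** For every set $S\subset\mathbb C^n$ and every function $t:S\to\mathbb R$,

$$P\big(\|Gx\|^2\le t(x)\ \text{for all }x\in S\big)\ge P\big(\|\Gamma x\|^2\le t(x)\ \text{for all }x\in S\big).$$

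*Proof.* Each event is an intersection of closed sets of matrices, so it is determined by a countable subset of $S$. By monotone convergence we may take $S=\{x_1,\dots,x_q\}$. Let $\Sigma_{jj'}=2\sum_l x_{jl}\bar x_{j'l}$, whose real part is $R_{jj'}=2x_j\cdot x_{j'}$.

For each $l\le m$, the vector $((Gx_j)_l)_j$ is circular Gaussian with covariance $\Sigma$. The vector $((\Gamma x_j)_{2l-1}+i(\Gamma x_j)_{2l})_j$ is circular Gaussian with covariance $R$. Different values of $l$ give independent vectors.

Replace the $m$ vectors of the second kind by those of the first kind, one at a time. At each step, condition on the other $m-1$ vectors and absorb their squared moduli into the thresholds. By Lemma 2, no step decreases the probability. ∎

We now prove (2). Stacking $\operatorname{Re}A$ on $\operatorname{Im}A$ gives a copy of $B_{2m,n}$. Restricting to real vectors $x$ therefore gives the first inequality.

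For the second, let $S_k^0$ be the set of unit vectors that are supported on some $T$ with $|T|=k$ and have $x_{\min T}$ real. Every $k$-sparse unit vector is a phase multiple of an element of $S_k^0$. Hence $d\,\lambda_k^+(A)=\max_{S_k^0}\|Gx\|^2$, and Proposition 1 gives

$$P(\lambda_k^+(A)>u)\le P\Big(\max_{x\in S_k^0}\|\Gamma x\|^2>du\Big).\tag{7}$$

Each $x\in S_k^0$ has at most $2k-1$ nonzero real coordinates, and $\operatorname{Im}x_1=0$. Deleting the column of $\Gamma$ that multiplies $\operatorname{Im}x_1$ proves (2).

It remains to prove optimality. Consider a $p\times q$ real ($b=1$) or complex ($b=2$) matrix with standard normal real components. For $p\ge q$, its singular values have density proportional to

$$\prod_i\sigma_i^{b(p-q+1)-1}e^{-\sigma_i^2/2}\prod_{i<j}|\sigma_i^2-\sigma_j^2|^b$$

(see [11]). Let $\sigma_1$ be the largest. Then, as $r\to\infty$,

$$P(\sigma_1>r)\asymp r^{b(p+q-1)-2}e^{-r^2/2}.$$

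For the upper estimate, use $\sigma_1^2-\sigma_j^2\le\sigma_1^2$. For the lower estimate, restrict to $\sigma_j\le1$ for $j\geq2$. By transposition the formula also holds for $p<q$.

There are finitely many supports, so with the dimensions fixed and $u\to\infty$,

$$P(\lambda_k^+(A)>u)\asymp u^{m+k-2}e^{-mu},\qquad P(\lambda_j^+(B_{p,q})>u)\asymp u^{(p+j-3)/2}e^{-pu/2}.$$

The second quantity is of smaller order if $p>2m$, or if $p=2m$ and $j<2k-1$. This proves Theorem 1. ∎

## 3 Proof of Theorem 2

We first reduce both tails to exponential moments of two scalar variables, as Stojnic [5] does for real matrices. The upper tail follows from Proposition 1. For the lower tail we use the standard soft-maximum interpolation (see [14]) and control the extra term caused by the complex structure. Related extensions of Gordon's theorem to matrix variables are studied in [15, 16], but we do not use them.

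Let $g\in\mathbb R^d$ and $h\in\mathbb R^{2n}$ be standard Gaussian vectors, independent of each other and of $G$. For a compact subset $S$ of the unit sphere, put $\chi=\|g\|$ and $W=\max_{x\in S}h\cdot x$.

**Lemma 3.** Let $F$ be a smooth real function on $\mathbb C^q=\mathbb R^{2q}$ with bounded derivatives of orders one to three. Let $Q=\nabla^2F$ and $\theta>0$. At a standard Gaussian point $\xi$,

$$E\,e^{\theta F}\big[\operatorname{tr}(J^{\top}QJQ)+\theta\,J\nabla F\cdot QJ\nabla F\big]\le E\,e^{\theta F}\|\nabla F\|^2 .$$

*Proof.* Write $E_\theta$ for expectation with the normalized weight $e^{\theta F}$. Gaussian integration by parts gives

$$E_\theta[\xi\cdot v]=E_\theta[\operatorname{div}v+\theta\nabla F\cdot v].\tag{8}$$

First take $v=J^\top QJ\nabla F$. The third derivatives in $\operatorname{div}v$ cancel because $J$ is antisymmetric, so

$$E_\theta[J\xi\cdot QJ\nabla F]=E_\theta\big[\operatorname{tr}(J^\top QJQ)+\theta\,J\nabla F\cdot QJ\nabla F\big].$$

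Next take $v=UJ^\top\nabla F$, where $U=J\xi\cdot\nabla F$. The field $J^\top\nabla F$ is divergence free and orthogonal to $\nabla F$, and $\nabla U=J^\top\nabla F+QJ\xi$. Thus

$$0\le E_\theta U^2=E_\theta\big[\|\nabla F\|^2-J\xi\cdot QJ\nabla F\big].$$

Combining the two identities proves the lemma. ∎

**Proposition 2.** For all $r,\theta>0$,

$$P\Big(\max_{S}\|Gx\|\ge r\Big)\le e^{-\theta r-\theta^2/2}\,Ee^{\theta\chi}\,Ee^{\theta W},\tag{9}$$

$$P\Big(\min_{S}\|Gx\|\le r\Big)\le\Big(1+\frac{\theta d}{r}\Big)e^{2+2\sqrt{2d}/r}\,e^{\theta r-\theta^2/2}\,Ee^{-\theta\chi}\,Ee^{\theta W}.\tag{10}$$

*Proof.* Let $z$ be an independent standard normal variable. Index the processes $y\cdot\Gamma x+z$ and $g\cdot y+h\cdot x$ by $x\in S$ and unit vectors $y\in\mathbb R^d$. They have equal variances, and the covariance of the first exceeds that of the second by $(1-x\cdot x')(1-y\cdot y')\ge0$.

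By Slepian's lemma, $\max_S\|\Gamma x\|+z$ is stochastically dominated by $\chi+W$. Proposition 1 and Markov's inequality now give (9).

For (10), we may assume that $S$ is finite. The general case follows by taking increasing finite subsets with dense union, applying the bound with $r'>r$, and letting $r'\downarrow r$.

*Step 1: interpolation.* Consider the function on $\mathbb R^d$ that equals $(\|z\|^2+r^2)/(2r)$ for $\|z\|\le r$ and equals $\|z\|$ elsewhere. Let $\psi$ be its convolution with a radial mollifier of radius $\eta$. Then $\psi$ is smooth with bounded third derivatives, and

$$\|\nabla\psi\|\le1,\quad 0\preceq\nabla^2\psi\preceq I/r,\quad z\cdot\nabla\psi(z)\ge0,\quad \|z\|\le\psi(z)\le\max(\|z\|,r)+\eta.$$

Fix $\beta>\theta$. For $s\in[0,1]$, define

$$Z_x=\sqrt{1-s}\,Gx+\sqrt s\,g,\qquad F=\frac1\beta\log\sum_{x\in S}e^{\beta(-\psi(Z_x)+\sqrt s\,h\cdot x)},\qquad\Phi(s)=\log Ee^{\theta F}.$$

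Let $\langle\cdot\rangle$ denote the average over independent samples from $S$, with weights proportional to the terms of this sum. Put $M[f]=E(e^{\theta F}\langle f\rangle)/Ee^{\theta F}$.

To a sample $x$ attach $Z=Z_x$ and $y=\nabla\psi(Z_x)$. For two samples, write

$$a=x^1\cdot x^2,\quad a'=x^1\cdot Jx^2,\quad b=y^1\cdot y^2,\quad b'=y^1\cdot Jy^2.$$

The covariance of $y^1\cdot Gx^1$ and $y^2\cdot Gx^2$, for fixed vectors, is $ab+a'b'$.

Regard $F$ as a function of the three blocks $\sqrt{1-s}\,G$, $\sqrt s\,g$ and $\sqrt s\,h$. The values of $M[\Delta F+\theta\|\nabla F\|^2]$ in these blocks are, respectively,

$$\begin{aligned}
D_G&=M\big[-\Delta\psi(Z)+\beta\|y\|^2-(\beta-\theta)(ab+a'b')\big],\\
D_g&=M\big[-\Delta\psi(Z)+\beta\|y\|^2-(\beta-\theta)b\big],\\
D_h&=M\big[\beta-(\beta-\theta)a\big].
\end{aligned}$$

Put $X=M[(1-a)(1-b)+a'b']$. For $0<s<1$, Gaussian interpolation gives

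$$\Phi'(s)=\frac\theta2(D_g+D_h-D_G)=\frac{\theta^2}2+\frac\theta2(\beta-\theta)X.\tag{11}$$

Applying (8) with $v=\nabla F$ in the variables $(G,g)$ gives

$$(1-s)D_G+sD_g=-M[Z\cdot\nabla\psi(Z)]\le0.\tag{12}$$

*Step 2: the negative part of $X$.* Suppose that $X<0$. Then $D_G-D_g=(\beta-\theta)(M[1-a]-X)\ge0$, so (12) yields $D_g\le0$. Let $\nu$ and $C$ be the mean and covariance of $y$ under $\langle\cdot\rangle$. Since $\Delta\psi\le\kappa:=d/r$, we get

$$M\big[\beta\operatorname{tr}C+\theta\|\nu\|^2\big]\le\kappa.\tag{13}$$

Expanding the second moment of $y$ gives

$$\langle b'^2\rangle=\operatorname{tr}(J^\top CJC)+2J\nu\cdot CJ\nu,\tag{14}$$

and both terms are nonnegative. The same identity holds for $a'$, with the mean $\mu$ and covariance $C_x$ of $x$.

Apply Lemma 3 in $h$, conditionally on $G$ and $g$. Here $\nabla F=\sqrt s\,\mu$ and $Q=s\beta C_x$, so

$$M\big[\beta^2\operatorname{tr}(J^\top C_xJC_x)+\theta\beta\,J\mu\cdot C_xJ\mu\big]\le1/s.$$

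Since $\beta>\theta$, this implies $\theta\beta M[a'^2]\le2/s$.

Next apply Lemma 3 in $g$. Here $\nabla F=-\sqrt s\,\nu$ and $Q=s(\beta C-N)$, where $N=\langle\nabla^2\psi(Z)\rangle$ satisfies $0\preceq N\preceq I/r$. Discarding $\operatorname{tr}(J^\top NJN)\ge0$ and using (13), we obtain

$$M\big[\beta^2\operatorname{tr}(J^\top CJC)+\theta\beta\,J\nu\cdot CJ\nu\big]\le\frac1s+\frac1rM\big[2\beta\operatorname{tr}C+\theta\|\nu\|^2\big]\le\frac1s+\frac{2\kappa}r.$$

By (14), $\theta\beta M[b'^2]\le2/s+4\kappa/r$. Also $|b'|=|y^1\cdot J(y^2-y^1)|\le\|y^2-y^1\|$, so (13) gives the second bound $\theta\beta M[b'^2]\le2\theta\kappa$.

Because $(1-a)(1-b)\ge0$, the Cauchy–Schwarz inequality now yields

$$-\frac\theta2(\beta-\theta)X\le\frac{\theta\beta}2M|a'b'|\le\min\Big\{\sqrt{\frac{\theta\kappa}{s}},\ \frac1s+\sqrt{\frac{2\kappa}{rs}}\Big\}.\tag{15}$$

When $X\ge0$, the left side of (15) is nonpositive, so it obeys the final bound as well.

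*Step 3: integration.* Use the first bound in (15) for $s<1/(1+\theta\kappa)$ and the second elsewhere. By (11),

$$\Phi(0)\le\Phi(1)-\frac{\theta^2}2+2+\log(1+\theta\kappa)+2\sqrt{2\kappa/r}.$$

At the endpoints,

$$e^{\Phi(0)}\ge e^{-\theta(r+\eta)}P\Big(\min_S\|Gx\|\le r\Big),\qquad e^{\Phi(1)}\le|S|^{\theta/\beta}Ee^{-\theta\chi}Ee^{\theta W}.$$

Letting $\beta\to\infty$ and $\eta\to0$ proves (10). ∎

From now on, $S$ is the set of $k$-sparse unit vectors in $\mathbb C^n$.

**Lemma 4.** For $\theta,c>0$ and $0<\rho<1$,

$$Ee^{\theta W}\le e^{(1+c)\theta^2/2+\Lambda(c)},\qquad Ee^{\theta\chi}\le\frac{e^{\theta^2/(2\rho)}}{(1-\rho)^m},\qquad Ee^{-\theta\chi}\le\sqrt2\,e^{-\theta\sqrt d+\theta^2/4}.$$

Moreover,

$$\Lambda(c)\le\frac k{1+c}\Big(\ell+\log\Big(1+\frac1c\Big)\Big).\tag{16}$$

*Proof.* The variable $W^2/2$ is the sum of the $k$ largest among $n$ independent standard exponentials. By Rényi's representation of order statistics, it has the law of $\sum_j\min(1,k/j)e_j$ with independent standard exponentials $e_j$. Thus $Ee^{W^2/(2(1+c))}=e^{\Lambda(c)}$.

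The first bound now follows from $\theta W\le(1+c)\theta^2/2+W^2/(2(1+c))$. The second follows from $\theta\chi\le\theta^2/(2\rho)+\rho\chi^2/2$.

For the third, insert $-t^2/2\le v^2/2-vt$, with $v=\sqrt d-\theta/2$, into the density of $\chi$. This gives

$$Ee^{-\theta\chi}\le(2m-1)!!\;e^{v^2/2}\big(\sqrt d+\theta/2\big)^{-d}.$$

Then use Stirling's bound $(2m-1)!!\le\sqrt2\,(d/e)^m$ and the inequality $\log(1+t)\ge t-t^2/2$ for $t\ge0$.

Finally, put $\lambda=1/(1+c)$. Bounding the terms with $j>k$ by an integral over $[k,n]$ gives

$$\Lambda(c)\le-\lambda k\log\big(\gamma(1-\lambda)\big)-(n-\lambda k)\log(1-\lambda\gamma).$$

The last term, with its sign, is at most $\lambda k$. This proves (16). ∎

To obtain (3), insert Lemma 4 into (9) with $r^2=du$ and $\theta=r/(c+1/\rho)$.

For the upper tail in (4), take

$$u=1+\delta,\qquad t=\frac{\delta}{(1+\delta)(1+2c)},\qquad \rho=\frac t{1-ct}\in(0,1).$$

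By induction, $(1+c)^j-c^j\le(1+2c)^{j-1}$ for $j\geq1$. Therefore

$$-\log(1-\rho)=\sum_{j\ge1}\frac{\big((1+c)^j-c^j\big)t^j}{j}\le\frac{\log(1+\delta)}{1+2c}.$$

Since $u\rho/(1+c\rho)=\delta/(1+2c)$, inequality (3) gives

$$P(\lambda_k^+\ge1+\delta)\le\exp\Big(\Lambda(c)-\frac{mI(\delta)}{1+2c}\Big).\tag{17}$$

For the lower tail, take

$$r=\sqrt d-\sqrt{mI(\delta)},\qquad\theta=\frac{2\sqrt{mI(\delta)}}{1+2c}.$$

Since $I(\delta)\le\delta^2/2$, we have $r^2\ge d(1-\delta)$. Since $I(\delta)\le1-\log2$, we also have $r\ge0.608\sqrt d$ and $\theta d/r\le2.58m$.

By (10) and Lemma 4, $P(\lambda_k^-\le1-\delta)$ is at most the right side of (17) multiplied by

$$\sqrt2\,(1+2.58m)\,e^{2+\sqrt8/0.608}\le3950\,m.$$

Adding the two tails proves (4).

To obtain (5), take $c=1/\ell$ in (16). Then

$$\frac{(1+2c)\Lambda(c)}k\le\ell+\log(\ell+1)+1+\frac{\log(\ell+1)-1}{\ell+1},$$

and the last fraction is at most $e^{-2}<0.14$. This proves Theorem 2. ∎

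## 4 Discussion

**Comparison with (1).** Suppose that $m\le n$ and that the right side $\delta_0$ of (1) is at most one. Then $\gamma\le\alpha<0.18$, $nH(\gamma)\ge k(\ell-\gamma)$ and $I(\delta_0)\ge0.3\delta_0^2$. Hence

$$mI(\delta_0)\ge1.2\,k\big(1+\sqrt{\ell-0.18}\big)^2\ge1.2\,k\big(\ell+\log(\ell+1)+1.14\big).$$

Apart from its last, logarithmic term, condition (5) therefore holds at $\delta_0$ with a factor $1.2$ to spare. This factor tends to $2$ as $\delta_0\to0$ and $n/k\to\infty$. For example, when $k/m=0.01$, $k/n=0.001$ and $m\to\infty$, (1) gives about $0.77$, whereas (5) gives $\delta_k<0.56$.

For fixed $k$ and $\delta$, the leading term $k\log n/I(\delta)$ of the required $m$ cannot be lowered. This follows from the first inequality in (2) and [7, Corollary 1]. The latter states that if $p/\log n\to b\in(0,\infty)$, then $\lambda_k^+(B_{p,n})-1$ converges in probability to the positive solution of $I(\delta)=2k/b$.

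**Comparison with the real bounds.** Take $k/m=m/n=0.1$. For real matrices, the asymptotic bounds on $\sqrt{\lambda_k^+}$ from [4] and [5] are $1.9786$ and $1.8525$, as tabulated in [5]. Theorem 1 makes both valid for complex matrices.

Inequality (3) does better because it uses the pairing of real and imaginary coordinates. With $c=3/7$, $\rho=1/2$ and (16), it gives $\sqrt{\lambda_k^+}<1.69$ outside an event of exponentially small probability.

**Scope of the domination.** Inequality (7) is sharper than (2), and it is an equality for $k=1$. Proposition 1 holds for arbitrary sets, so it also covers signals that are sparse in a dictionary. Together with Slepian's lemma it gives $E\max_S\|Gx\|\le E\chi+EW$ for every compact set $S$ of unit vectors, with no error term.

There is no analogue of Proposition 1 for minima over general sets. Take $m=2$, and let $S$ be the set of unit vectors in $\mathbb C^4$ with $\sum_jx_j^2=0$. Every complex two-dimensional subspace meets $S$, so $\min_S\|Gx\|=0$ always. On the other hand, $\|\operatorname{Re}x\|=1/\sqrt2$ on $S$. With positive probability $\Gamma$ is close to the map $x\mapsto\operatorname{Re}x$, and then $\min_S\|\Gamma x\|>1/2$.

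We do not know whether an exact domination holds for $\lambda_k^-$ or for $\delta_k$.

## 5 Conclusion

In every dimension, the upper isometry constant of a complex Gaussian matrix is stochastically dominated by that of a real matrix with $2m$ rows, $2n-1$ columns and order $2k-1$. Neither the number of rows nor the order can be improved. Together with an estimate for the lower constant, this gives an explicit two-sided RIP bound for $\delta\le1$ that needs no union over supports.
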